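# Control Path-Dependent Stochastic Zero-Sum Differential Games: Dynamic Programming for All Bounded Borel Lipschitz Data Is Equivalent to Coinductive Measurable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic zero-sum differential games whose coefficients depend on the paths of the state and of both players' càdlàg controls. The coefficients are bounded, Borel and Lipschitz in the uniform norm, the cost is given by a backward SDE, and nonanticipative strategies play against controls. We prove that the dynamic programming principle holds for all such games if and only if the measurable selection theorem extends from analytic sets to coinductive sets. The equivalence persists for games with no dynamics, two actions per player and a Skorohod continuous running cost. Hence the general principle is false in Gödel's constructible universe, is equiconsistent with an inaccessible cardinal, and does not follow from projective determinacy, if that axiom is consistent. A version in which the continuation game starts from a random history is proved in ZFC.

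## 1. Introduction

The dynamic programming principle (DPP) for stochastic zero-sum differential games goes back to Fleming and Souganidis [4]. Buckdahn and Li [2] extended it to costs defined by backward stochastic differential equations (BSDEs). Both proofs cut the state space into countably many small cells and use one nearly optimal strategy on each cell. Games depending on the path of the state are treated in [17, 18, 24, 26], where the space of initial paths is still separable.

Dependence on the paths of the controls was studied by Saporito [20] and, for zero-sum games, by Moon [12]. In [12] the controls are càdlàg and the coefficients are Lipschitz in the uniform norm, so the space of histories is not separable. The proof of the DPP [12, Theorem 4.1] therefore passes to the Skorohod metric, and infers Skorohod continuity of the value from continuity in the uniform norm [12, Remark 4.1]. However, the inequality between the two metrics gives only the opposite implication. It is thus not even clear that the continuation value in the DPP is a random variable.

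In discrete time, such questions are known to involve set theory. Maitra, Purves and Sudderth [10] showed that measurability of the optimal return in all Borel gambling problems with negative utility is equivalent to measurability of all $\boldsymbol\Sigma^1_2$ sets. Related results on values and selectors in games are given in [9, 16, 19, 25]. Carassus and Ferhoune [3] carry out finite-horizon robust dynamic programming under projective determinacy (PD). All these results concern the projective hierarchy.

In this paper, we determine exactly which axiom the DPP of [12] requires. It is the statement (MS) that every *coinductive* relation has a measurable selection, and it reaches beyond the projective sets. For bounded Borel coefficients that are Lipschitz in the uniform norm, we prove the following.

1. In ZFC, the DPP holds if the continuation game is started from the random history reached (Theorem 4.1).
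2. Under (MS), the value functionals are universally measurable and satisfy the DPP, also at stopping times (Theorem 4.2).
3. Conversely, the DPP for all games with no dynamics, two actions per player and a Skorohod continuous running cost implies (MS) (Theorem 5.1).

In particular, if every real is constructible, there is a game satisfying the assumptions of [12] whose DPP has two well-defined sides and reads $1=0$ (Corollary 5.1).

The link with coinductive sets comes from the càdlàg requirement. A two-valued control can encode a real number in each switching time, and can switch any finite number of times. A nonanticipative strategy can always reply. The players therefore face a game with real moves that one of them must win in finitely many steps. We use three ideas from elsewhere: stage comparison [13], Martin's device of letting the opponent make the moves of chance [11], and the argument of Müller and Schlicht [15] that derives selection from measurability and absoluteness.

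Section 2 collects the facts on inductive sets, and Section 3 sets up the games. Section 4 proves the two forms of the DPP. Section 5 contains the converse, its consequences and some open problems.

## 2. Notation and Preliminaries

We work in ZFC. Let $\Omega=\{\omega\in C([0,\infty),\mathbb R^p):\omega_0=0\}$, $p\ge1$, with Wiener measure $\mathbb P$, coordinate process $B$ and augmented filtration $\mathbb F=(\mathcal F_s)$. Relations between events or random variables are understood almost surely. For analytic sets and the Jankov–von Neumann selection theorem, see [7].

The first lemma will make our strategies nonanticipative.

**Lemma 2.1.** Let $\mathcal X$ be a set of random variables with values in a standard Borel space, and let $\Gamma$ be a set. Suppose that for each $\mathbf x\in\mathcal X$ the events $E(\mathbf x,\gamma)$, $\gamma\in\Gamma$, have essential union $\Omega$. Suppose also that $E(\mathbf x,\gamma)$ and $E(\mathbf x',\gamma)$ coincide on $\{\mathbf x=\mathbf x'\}$. Then there are countably valued random elements $\gamma_{\mathbf x}$ of $\Gamma$, measurable for the completed σ-field generated by the events $E(\mathbf x,\cdot)$, such that
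$$\{\gamma_{\mathbf x}=\gamma\}\subset E(\mathbf x,\gamma),\qquad \gamma_{\mathbf x}=\gamma_{\mathbf x'}\ \text{ on }\{\mathbf x=\mathbf x'\}.$$

*Proof.* Well-order $\Gamma$, and remove from $E(\mathbf x,\gamma)$ the essential union of the $E(\mathbf x,\gamma')$ with $\gamma'<\gamma$. The resulting events are disjoint, so only countably many are non-null. By transfinite induction they cover $\Omega$. Put $\gamma_{\mathbf x}=\gamma$ on the event with index $\gamma$. Each step commutes with intersection by $\{\mathbf x=\mathbf x'\}$. ∎

**Definition 2.1.** An *open Borel game* $G$ consists of disjoint standard Borel spaces $S_1,S_2$ and a Borel relation ${\to}\subset(S_1\times S_2)\cup(S_2\times S_1)$. At a state in $S_i$, Player $i$ moves to a successor. Player 2 wins if Player 1 has no move, and Player 1 wins every infinite play.

Player 2 may always resign: there are $o_1\in S_1$ and $o_2\in S_2$, each the only successor of the other, with $b\to o_1$ for all $b\in S_2$. When describing games, we leave resignation and forced dummy moves implicit.

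The *rank* of a state is an ordinal or $\infty$. It is determined recursively by
$$\mathrm{rk}(a)=\sup_{a\to b}(\mathrm{rk}(b)+1)\quad(a\in S_1),\qquad \mathrm{rk}(b)=\min_{b\to a}\mathrm{rk}(a)\quad(b\in S_2),\tag{2.1}$$
with $\sup\emptyset=0$ and $\infty+1=\infty$. Player 2 can force a win exactly from the set $\mathrm{Win}=\mathrm{Win}(G):=\{\mathrm{rk}<\infty\}$. By induction on rank, Win is the least set $Y$ such that, for $a\in S_1$ and $b\in S_2$,
$$\begin{aligned}a\in Y&\iff\text{every successor of $a$ is in }Y,\\ b\in Y&\iff\text{some successor of $b$ is in }Y.\end{aligned}\tag{2.2}$$

**Definition 2.2.** A subset of a standard Borel space is *inductive* if it equals $\iota^{-1}(\mathrm{Win}(G))$ for some open Borel game $G$ and Borel map $\iota$ into $S_1$. Its complement is called *coinductive*.

These are the usual inductive sets with real parameters [14, Section 7C]. Both classes contain the Borel sets and are closed under Borel preimages. By adding an opening move, one sees that they are closed under countable unions, countable intersections, and the quantifiers $\exists$ and $\forall$ over standard Borel spaces. In particular, both contain all projective sets.

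We need the following form of the stage comparison theorem [13]. In the game $G^<$, a round starts from $(a,a')\in S_1\times S_1$. Player 2 chooses $b'$ with $a'\to b'$. Player 1 chooses $\bar a'$ and $b$ with $b'\to\bar a'$ and $a\to b$. Player 2 chooses $\bar a$ with $b\to\bar a$, and play continues from $(\bar a,\bar a')$.

**Lemma 2.2.** $(a,a')\in\mathrm{Win}(G^<)$ if and only if $\mathrm{rk}(a)<\mathrm{rk}(a')$.

*Proof.* By (2.1), with the quantifiers ranging over the moves just described,
$$\mathrm{rk}(a)<\mathrm{rk}(a')\iff\exists b'\ \forall(\bar a',b)\ \exists\bar a:\ \mathrm{rk}(\bar a)<\mathrm{rk}(\bar a').$$
If the inequality holds, Player 2 preserves it while choosing $\bar a$ of least rank. The first rank then decreases in every round, so he wins. If it fails, Player 1 always has a move that keeps it false. ∎

We can now state the axiom.

> **(MS)** Let $S,S'$ be standard Borel spaces, $R\subset S\times S'$ a coinductive set, and $\mu$ a Borel probability measure on $S$. Then there are a Borel set $S_0\subset S$ and a Borel map $g:S_0\to S'$, with graph in $R$, such that $\mathrm{proj}_S R\setminus S_0$ is $\mu$-null.

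**Lemma 2.3.** Under (MS), inductive sets are universally measurable. Moreover, for every open Borel game and every Borel probability measure $\mu$ on its states, there is a Borel map $g$ such that

1. $a\to g(a)\notin\mathrm{Win}$ for $\mu$-a.e. $a\in S_1\setminus\mathrm{Win}$;
2. $b\to g(b)$ and $\mathrm{rk}(g(b))=\mathrm{rk}(b)$ for $\mu$-a.e. $b\in S_2$.

*Proof.* For measurability, apply (MS) to $P\times\{0\}$ with $P$ coinductive. For the rest, apply it to the relations "$a\to b$ and $b\notin\mathrm{Win}$" and "$b\to a$, and no successor of $b$ has smaller rank than $a$". The second is coinductive by Lemma 2.2. ∎

## 3. Problem Formulation

Fix $T>0$ and compact subsets $\mathrm U,\mathrm V$ of Euclidean spaces. Capital letters $X_s,U_s,V_s$ denote the paths of the state and the controls on $[0,s]$. We identify such a path with the pair formed by $s$ and its constant extension to $[0,T]$. Path spaces carry the σ-field generated by the evaluations, which is the Skorohod Borel σ-field [1]. The system is
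$$dx_s=f(X_s,U_s,V_s)\,ds+\sigma(X_s,U_s,V_s)\,dB_s,\tag{3.1}$$
$$dy_s=-l(X_s,y_s,q_s,U_s,V_s)\,ds+q_s\,dB_s,\tag{3.2}$$
with $x_s\in\mathbb R^n$, $y_s\in\mathbb R$ and terminal cost $m(X_T)$.

**Assumption 1.** The functions $f,\sigma,l,m$ are bounded and Borel. At each time $s$ they are Lipschitz in the paths, for the uniform norm, and in $(y,q)$, with a constant independent of $s$.

Some measurability is needed for (3.1) and (3.2) to make sense, although it is not listed in [12]. On the other hand, [12] asks for a Lipschitz bound across different times. For $s\le s'$, let $d_\infty(U_s,U'_{s'})$ be $s'-s$ plus the uniform distance between $U'_{s'}$ and the constant extension of $U_s$ to $[0,s']$. Define $d'_\infty$ in the same way with the Skorohod distance. Our examples lie in the following subclass of the games of [12].

**Assumption 2.** In addition to Assumption 1, $\mathrm U=\mathrm V=\{0,1\}$, the functions $f,\sigma,m$ vanish, and $l=l(U_s,V_s)$ is Lipschitz for $d_\infty$ and continuous for $d'_\infty$.

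Controls are adapted càdlàg processes on $[0,T]$ with values in $\mathrm U$ or $\mathrm V$. For stopping times $\tau\le\rho\le T$, we obtain $\mathcal U[\tau,\rho]$ and $\mathcal V[\tau,\rho]$ by identifying controls that agree on $[\tau,\rho)$.

**Definition 3.1.** The set $\mathcal A[\tau,\rho]$ of nonanticipative strategies of Player 1 consists of the maps $\alpha:\mathcal V[\tau,\rho]\to\mathcal U[\tau,\rho]$ with the following property. For each stopping time $\theta\in[\tau,\rho]$, if $v^1=v^2$ on $[\tau,\theta)$, then $\alpha(v^1)=\alpha(v^2)$ on $[\tau,\theta)$.

A *history* $h=(t,A,Z,W)$ consists of a time $t$, a continuous state path on $[0,t]$, and the restrictions to $[0,t)$ of two control paths that are càdlàg on $[0,t]$. Histories form a standard Borel space $\mathbb H$, on which we fix a compatible Polish topology. A *random history at* $\tau$ is an $\mathcal F_\tau$-measurable variable $\mathbf h$ in $\mathbb H$ with time component $\tau$.

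Continuing $\mathbf h$ by controls $u,v$ and solving (3.1) gives a random history $\mathbf h^{u,v}_\rho$ at $\rho$. For bounded $\mathcal F_\rho$-measurable $\zeta$, let $\Pi_\rho^{\mathbf h;u,v}[\zeta]$ be the value $y_\tau$ of the solution of (3.2) with $y_\rho=\zeta$. Player 1 minimizes, and Player 2 maximizes,
$$J(\mathbf h;u,v):=\Pi_T^{\mathbf h;u,v}[m(X_T)].$$

The next lemma lists standard consequences of uniqueness, comparison and the $L^2$ estimates for Lipschitz SDEs and BSDEs [27].

**Lemma 3.1.** Under Assumption 1, the following hold, with $C$ depending only on the coefficients and $T$.

1. The operator $\Pi=\Pi^{\mathbf h;u,v}_\rho$ is monotone and $C$-Lipschitz in $L^2$. It satisfies $\Pi[\zeta+\epsilon]\le\Pi[\zeta]+C\epsilon$ for $\epsilon>0$, and
$$|\Pi[\zeta]-\mathbb E[\zeta|\mathcal F_\tau]|\le\|l\|_\infty\,\mathbb E[\rho-\tau|\mathcal F_\tau].$$
2. (Flow.) If $\rho\le\rho'$ and $\mathbf k=\mathbf h^{u,v}_\rho$, then $\mathbf k^{u,v}_{\rho'}=\mathbf h^{u,v}_{\rho'}$ and $\Pi^{\mathbf h;u,v}_{\rho'}=\Pi^{\mathbf h;u,v}_\rho\circ\Pi^{\mathbf k;u,v}_{\rho'}$.
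3. (Locality.) On an event $E\in\mathcal F_\tau$, the variables $\mathbf h^{u,v}_\rho$ and $\Pi[\zeta]$ are determined by the restrictions to $E$ of $\mathbf h$, of $\zeta$, and of the controls on $[\tau,\rho)$.
4. If $|v-\bar v|\le\epsilon$ on $[\tau,T)$, then $|J(\mathbf h;u,v)-J(\mathbf h;u,\bar v)|\le C\epsilon$.

We also need to condition on $\mathcal F_\tau$. For a Polish space $E$, let $L^0(E)$ be the Polish space of $E$-valued random variables under convergence in probability. Fix a Borel map $(\xi,\omega)\mapsto\xi(\omega)$ that gives a version of each $\xi\in L^0(E)$. To construct one, fix a dense sequence of Borel maps, take its first member within distance $4^{-n}$ of $\xi$, and pass to the pointwise limit where it exists.

The *section* of $\xi$ at $\tau$ is the $L^0(E)$-valued variable
$$\xi^\tau(\omega):\ \omega'\mapsto\xi\big(\omega_{\cdot\wedge\tau}+\omega'_{(\cdot-\tau)^+}\big).$$
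The shifted path $\vartheta_\tau\omega=\omega_{\tau+\cdot}-\omega_\tau$ has law $\mathbb P$ and is independent of $\mathcal F_\tau$. Hence every $\mathcal F_\tau$-measurable variable $\Xi$ in $L^0(E)$ is a section, namely that of $\omega\mapsto\Xi(\omega)(\vartheta_\tau\omega)$.

For a deterministic history $h$ at time $t$, the *restarted system* is (3.1)–(3.2) driven by $(B_{s-t})_{s\ge t}$, in the filtration $\mathbb F^t=(\mathcal F_{(s-t)^+})_s$. We mark its objects with hats.

**Lemma 3.2.** Under Assumption 1, the following hold for each $K>0$.

1. Consider the tuples $(h,u,v,\rho,\zeta)$ in which $u,v$ are $\mathbb F^t$-adapted controls, $\rho\in[t,T]$ is an $\mathbb F^t$-stopping time, and $\zeta\in[-K,K]$ is $\mathcal F^t_\rho$-measurable. They form a Borel set, on which $\hat h^{u,v}_\rho\in L^0(\mathbb H)$ and $\hat\Pi^{h;u,v}_\rho[\zeta]\in\mathbb R$ are Borel functions.
2. Data $(u,v,\rho,\zeta)$ on $[\tau,T]$ have these properties for $\mathbb F$ if and only if their sections almost surely have them for $\mathbb F^{\tau(\omega)}$. In that case, the section of $\mathbf h_\rho^{u,v}$ and the number $\Pi_\rho^{\mathbf h;u,v}[\zeta](\omega)$ are almost surely obtained by evaluating the functions in item 1 at $\mathbf h(\omega)$ and the sections.

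*Proof.* The required properties say that countably many variables are $\mathcal F_r$-measurable. These are $u_r$, $v_r$, $1_{\{\rho\le r\}}$ and $\zeta1_{\{\rho\le r\}}$, for $r$ rational or $r=T$. Equivalently, these variables equal their conditional expectations. The map $(r,\xi)\mapsto\mathbb E[\xi|\mathcal F_r]$ is continuous in $L^2$. By Fubini's theorem, the section of $\mathbb E[\xi|\mathcal F_{r\vee\tau}]$ is $\mathbb E[\xi^\tau(\omega)|\mathcal F_{(r-\tau(\omega))^+}]$. This proves the assertions about the data.

The solutions are $L^2$ limits of Picard iterates. Each iteration uses composition with Borel maps, Lebesgue integration, Itô integration and martingale representation. The first operation is Borel on $L^0$, by the evaluation map and Fubini's theorem. The other three are continuous linear maps. All four commute with taking sections. For the Itô integral this is clear for simple integrands and extends by the isometry, and for the representation it follows from uniqueness. Both assertions now pass to the limit. ∎

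For a random history $\mathbf h$ at $\tau$, define
$$\mathcal L(\mathbf h):=\operatorname*{ess\,inf}_{\alpha\in\mathcal A[\tau,T]}\ \operatorname*{ess\,sup}_{v\in\mathcal V[\tau,T]}J(\mathbf h;\alpha(v),v).$$
The *lower value functional* is $\mathbb L(h):=\mathcal L(h)$ for deterministic $h$. It is almost surely constant [2, 12], and our proofs recover this wherever it is used. The upper value functional is the negative of the lower value of the game with the players exchanged and with costs $-l(\cdot,-y,-q,\cdot)$ and $-m$. It therefore suffices to discuss $\mathbb L$.

**Definition 3.2.** Let $\mathbf h$ be a random history at $\tau\le\rho$. The *DPP holds from $\mathbf h$ to $\rho$* if $\mathbb L(\mathbf h^{u,v}_\rho)$ is $\mathcal F_\rho$-measurable for all controls, and
$$\mathbb L(\mathbf h)=\operatorname*{ess\,inf}_{\alpha\in\mathcal A[\tau,\rho]}\ \operatorname*{ess\,sup}_{v\in\mathcal V[\tau,\rho]}\Pi_\rho^{\mathbf h;\alpha(v),v}\big[\mathbb L(\mathbf h_\rho^{\alpha(v),v})\big].\tag{3.3}$$

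For deterministic $\mathbf h,\tau,\rho$, this is the statement of [12, Theorem 4.1]. Here $\mathbb L(\mathbf h)$ means $\omega\mapsto\mathbb L(\mathbf h(\omega))$, which need not equal $\mathcal L(\mathbf h)$.

## 4. Dynamic Programming Principle

We begin with the form of the DPP that needs no additional axiom.

**Theorem 4.1.** Under Assumption 1, (3.3) holds with $\mathcal L$ in place of $\mathbb L$ on both sides, for all stopping times $\tau\le\rho$ and all random histories at $\tau$.

*Proof.* Fix $\epsilon>0$.

*Part (i): the inequality $\le$.* For random histories $\mathbf k$ at $\rho$ and $\gamma\in\mathcal A[\rho,T]$, put
$$E(\mathbf k,\gamma):=\Big\{\operatorname*{ess\,sup}_vJ(\mathbf k;\gamma(v),v)\le\mathcal L(\mathbf k)+\epsilon\Big\}\in\mathcal F_\rho.$$
By locality, Lemma 2.1 applies and gives $\gamma_{\mathbf k}$. Given $\alpha'\in\mathcal A[\tau,\rho]$, let $\alpha(v)$ equal $\alpha'(v)$ before $\rho$ and $\gamma_{\mathbf k}(v)$ from $\rho$ on, where $\mathbf k=\mathbf h_\rho^{\alpha'(v),v}$.

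Suppose that $v^1=v^2$ on $[\tau,\theta)$. The responses agree before $\theta\wedge\rho$. On $\{\theta\ge\rho\}$ the two histories $\mathbf k$ agree, so the same $\gamma$ is selected, and its responses agree on $[\rho,\theta)$. Thus $\alpha\in\mathcal A[\tau,T]$. Lemma 3.1 gives
$$J(\mathbf h;\alpha(v),v)\le\Pi_\rho^{\mathbf h;\alpha'(v),v}[\mathcal L(\mathbf k)]+C\epsilon.$$
Take the essential supremum over $v$ and the essential infimum over $\alpha'$, and let $\epsilon\downarrow0$.

*Part (ii): the inequality $\ge$.* Let $\alpha\in\mathcal A[\tau,T]$, with restriction $\alpha'\in\mathcal A[\tau,\rho]$. Fix $v'\in\mathcal V[\tau,\rho]$ and put $\mathbf k=\mathbf h_\rho^{\alpha'(v'),v'}$. The responses of $\alpha$ to the continuations of $v'$ define a strategy $\gamma\in\mathcal A[\rho,T]$.

There are controls $v^j$ and a countable $\mathcal F_\rho$-partition $(E_j)$ such that $J(\mathbf k;\gamma(v^j),v^j)\ge\mathcal L(\mathbf k)-\epsilon$ on $E_j$. Let $v$ continue $v'$ by $v^j$ on $E_j$. Nonanticipativity at the stopping time $T1_{E_j}+\rho1_{E_j^c}$ gives $\gamma(v)=\gamma(v^j)$ on $E_j$. Hence
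$$J(\mathbf h;\alpha(v),v)\ge\Pi_\rho^{\mathbf h;\alpha'(v'),v'}[\mathcal L(\mathbf k)]-C\epsilon.$$
Since $v'$, $\alpha$ and $\epsilon$ are arbitrary, the inequality follows. ∎

**Theorem 4.2.** Under (MS) and Assumption 1, $\mathbb L$ is universally measurable, and $\mathcal L(\mathbf h)=\mathbb L(\mathbf h)$ for every random history. Consequently, the DPP holds from every random history to every later stopping time.

The proof uses an auxiliary open Borel game, modeled on [11]. Put $M=\|m\|_\infty+T\|l\|_\infty$ and $K=M+1$. The *main states* are the triples $(h,w,c)\in\mathbb H\times\mathrm V\times[-K,K]$. Here $w$ is the current action of Player 2, and $c$ is the payoff that he claims.

Let $h=(t,A,Z,W)$. If $t=T$, Player 2 wins when $c\le m(A)$ and loses otherwise. If $t<T$, the following round is played.

1. Player 1 chooses an $\mathbb F^t$-adapted control $u$.
2. Player 2 chooses an $\mathbb F^t$-stopping time $\rho\in[t,T]$ and $\mathcal F^t_\rho$-measurable variables $w'\in\mathrm V$ and $\zeta\in[-K,K]$ with $\hat\Pi^{h;u,w}_\rho[\zeta]\ge c$. He also chooses a sequence of compact subsets of $\Omega$ whose union $\Omega_0$ has probability one.
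3. Player 1 chooses $\omega\in\Omega_0$. The next main state is $(\hat h_\rho^{u,w}(\omega),w'(\omega),\zeta(\omega))$.

The rules are Borel by Lemma 3.2. Define
$$\Phi(h):=\sup\{c:(h,w,c)\in\mathrm{Win}\}.$$

**Lemma 4.1.** Under (MS) and Assumption 1, $\Phi$ does not depend on $w$ and is universally measurable. It satisfies $|\Phi|\le M$ and equals $m$ at time $T$. Moreover:

1. If $-K\le c<\Phi(h)$, then $(h,w,c)\in\mathrm{Win}$.
2. If the move $u$ from $(h,w,c)$ leads to a state outside Win, then
$$\hat\Pi_\rho^{h;u,w}\big[\Phi(\hat h^{u,w}_\rho)\big]\le c\quad\text{for every $\mathbb F^t$-stopping time }\rho\in[t,T].\tag{4.1}$$

*Proof.* The reply $\rho=t$, $\zeta=c$ changes $w$ at no cost, so membership in Win does not depend on $w$. Lowering $c$ only enlarges the set of replies, which gives item 1.

The reply $\rho=T$, $\zeta=m(X_T)$ wins for $c=-M$. By induction on rank and Lemma 3.1(1), every winning main state satisfies $c\le\|m\|_\infty+(T-t)\|l\|_\infty$. Hence $|\Phi|\le M$. The sets $\{\Phi>c\}$ are inductive, so $\Phi$ is universally measurable by Lemma 2.3.

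For item 2, let $\zeta=\Phi(\hat h_\rho^{u,w})-\delta$ with $0<\delta\le1$, and let $w'=w$. For a suitable $\Omega_0$, all resulting main states are in Win. This reply must therefore be illegal, that is, $\hat\Pi^{h;u,w}_\rho[\zeta]<c$. Let $\delta\downarrow0$. ∎

*Proof of Theorem 4.2.* We show that $\mathcal L(\mathbf h)=\Phi(\mathbf h)$ for every random history $\mathbf h$ at a stopping time $\tau$. Deterministic histories then give $\mathbb L=\Phi$, and Theorem 4.1 gives the DPP. Fix $0<\epsilon\le1$.

*Part (i): $\mathcal L(\mathbf h)\le\Phi(\mathbf h)$.* Call a move *safe* if it leads to a state outside Win. Apply Lemma 2.1 to the random main states $\mathbf a$, taking for $\Gamma$ the Borel maps $g$ from main states to controls. Let $E(\mathbf a,g)$ be the event that $\mathbf a\in\mathrm{Win}$, or $\mathbf a$ has time $T$, or $g(\mathbf a)$ is a safe move. By Lemma 2.3, some $g$ makes this event almost sure.

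We obtain a random control $\Sigma(\mathbf a):=g_{\mathbf a}(\mathbf a)$, measurable for the completion of $\sigma(\mathbf a)$. It is safe whenever $\mathbf a\notin\mathrm{Win}$ has time less than $T$, and
$$\Sigma(\mathbf a)=\Sigma(\mathbf a')\quad\text{on }\{\mathbf a=\mathbf a'\}.\tag{4.2}$$

Given $v\in\mathcal V[\tau,T]$, put $\tau_0=\tau$ and
$$\tau_{k+1}=\inf\{s>\tau_k:|v_s-v_{\tau_k}|>\epsilon\}\wedge T.$$
Since $v$ is càdlàg, almost surely $\tau_k=T$ for large $k$. Let $\bar v=v_{\tau_k}$ on $[\tau_k,\tau_{k+1})$, so that $|v-\bar v|\le\epsilon$.

We define $u=\alpha(v)$ recursively, starting from $\mathbf h_0=\mathbf h$. Put
$$\mathbf a_k=\big(\mathbf h_k,\ v_{\tau_k},\ \Phi(\mathbf h_k)+\epsilon2^{-k}\big)\notin\mathrm{Win}.$$
On $[\tau_k,\tau_{k+1})$, let $u$ follow the control whose section at $\tau_k$ is $\Sigma(\mathbf a_k)$. Then put $\mathbf h_{k+1}=\mathbf h^{u,\bar v}_{\tau_{k+1}}$. The process $u$ is adapted by Lemma 3.2. It is càdlàg because it has finitely many pieces.

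To check nonanticipativity, suppose that $v^1=v^2$ on $[\tau,\theta)$. The times $\tau_k\wedge\theta$ are the same for both controls. If the responses agree before $\tau_k\wedge\theta$, then the states $\mathbf a_k$ agree on $\{\tau_k<\theta\}$ by locality. By (4.2), the responses then agree before $\tau_{k+1}\wedge\theta$. Thus $\alpha\in\mathcal A[\tau,T]$.

The function $\Phi$ agrees with a Borel function outside a Borel set that is null for the law of $\mathbf h_{k+1}$. It therefore commutes with taking the section of $\mathbf h_{k+1}$. So (4.1) and Lemma 3.2 give
$$\Pi^{\mathbf h_k;u,\bar v}_{\tau_{k+1}}[\Phi(\mathbf h_{k+1})]\le\Phi(\mathbf h_k)+\epsilon2^{-k}.$$
By the flow property,
$$\Pi^{\mathbf h;u,\bar v}_{\tau_k}[\Phi(\mathbf h_k)]\le\Phi(\mathbf h)+2C\epsilon\quad\text{for all }k.$$
Let $y$ be the solution of (3.2) that defines $J(\mathbf h;u,\bar v)$. The variables $y_{\tau_k}$ and $\Phi(\mathbf h_k)$ are bounded by $M$ and coincide on $\{\tau_k=T\}$. Hence the left side converges in $L^2$ to $J(\mathbf h;u,\bar v)$. By Lemma 3.1(4), $J(\mathbf h;\alpha(v),v)\le\Phi(\mathbf h)+3C\epsilon$ for every $v$.

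*Part (ii): $\mathcal L(\mathbf h)\ge\Phi(\mathbf h)$.* Fix $\alpha\in\mathcal A[\tau,T]$. We construct stopping times $\tau_k$, controls $v^k$, and $\mathcal F_{\tau_k}$-measurable main states $\mathbf a_k=(\mathbf h_k,w_k,\zeta_k)\in\mathrm{Win}$. The control $v^k$ will equal $w_k$ from $\tau_k$ on, and $\mathbf h_k$ will be the history at $\tau_k$ under $(\alpha(v^k),v^k)$. Start with $\tau_0=\tau$, any constant control $v^0=w_0$, and $\zeta_0=\Phi(\mathbf h)-\epsilon$.

On $\{\tau_k=T\}$, change nothing at step $k$. On $\{\tau_k<T\}$, regard the section of $\alpha(v^k)$ at $\tau_k$ as a move of Player 1 from $\mathbf a_k$. Lemma 2.3 gives an $\mathcal F_{\tau_k}$-measurable reply of least rank. By Lemma 3.2, its first three components are the sections of a stopping time $\tau_{k+1}\ge\tau_k$ and of $\mathcal F_{\tau_{k+1}}$-measurable variables $w_{k+1},\zeta_{k+1}$, and
$$\zeta_k\le\Pi^{\mathbf h_k;\alpha(v^k),v^k}_{\tau_{k+1}}[\zeta_{k+1}].\tag{4.3}$$
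Obtain $v^{k+1}$ from $v^k$ by switching to $w_{k+1}$ at $\tau_{k+1}$. This does not alter the response of $\alpha$ before $\tau_{k+1}$.

The path $\vartheta_{\tau_k}\omega$ is independent of $\mathcal F_{\tau_k}$, so it almost surely lies in the chosen set $\Omega_0$. Thus $\mathbf a_{k+1}$ is a legal outcome of the round, and
$$\mathrm{rk}(\mathbf a_{k+1})<\mathrm{rk}(\mathbf a_k)\quad\text{on }\{\tau_k<T\}.$$
Ordinals cannot decrease forever, so almost surely $\tau_k=T$ for large $k$.

The process $v$ equal to $w_k$ on $[\tau_k,\tau_{k+1})$ is therefore càdlàg. Since $\alpha(v)=\alpha(v^k)$ before $\tau_{k+1}$, (4.3) gives $\zeta_0\le\Pi_{\tau_k}^{\mathbf h;\alpha(v),v}[\zeta_k]$. On $\{\tau_k=T\}$ we have $\zeta_k\le m(X_T)$, because $\mathbf a_k\in\mathrm{Win}$. Let $y$ now be the solution defining $J(\mathbf h;\alpha(v),v)$. Replacing $\zeta_k$ by $\zeta_k\vee y_{\tau_k}$ and passing to the limit as in Part (i), we obtain
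$$J(\mathbf h;\alpha(v),v)\ge\Phi(\mathbf h)-\epsilon.\qquad∎$$

## 5. Necessity of the Selection Axiom and Independence

The main result is the following equivalence.

**Theorem 5.1.** In ZFC, the following are equivalent.

- (a) The axiom (MS) holds.
- (b) For every game satisfying Assumption 1, the lower and upper value functionals are universally measurable and satisfy the DPP for all random histories and stopping times.
- (c) For every game satisfying Assumption 2, the lower value functional satisfies the DPP for deterministic histories and times.

Theorem 4.2 gives (a)⇒(b), and (b)⇒(c) is immediate. For the remaining implication, we embed an arbitrary open Borel game in a differential game.

Let $T=4$ and $\mathrm U=\mathrm V=\{0,1\}$. Put $t_k=1-2^{-k}$ and $s_k=(t_{k-1}+t_k)/2$. For $k\ge1$, the *entry* $e_k\in[0,1]$ is the average over $[s_k,t_k)$ of $v$ if $k$ is odd, and of $u$ if $k$ is even. Write $e=(e_k)_{k\ge1}$. The player concerned can make $e_k$ equal to any $\mathcal F_{s_k}$-measurable variable in $[0,1]$. He plays $1$ on that initial fraction of $[s_k,t_k)$, and $0$ on the rest of $[t_{k-1},t_k)$.

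**Lemma 5.1.** For every Borel set $F\subset[0,1]^{\mathbb N}$, there is a game satisfying Assumption 2, with $l=0$ up to time $3$, such that $\mathcal L(\mathbf h)=1_F(e)$ for every random history $\mathbf h$ at time $1$.

*Proof.* The complement of $F$ is the projection of a $G_\delta$ set $D\subset[0,1]^{\mathbb N}\times(0,1)$. Write the complement of $D$ in $[0,1]^{\mathbb N}\times[0,1]$ as an increasing union of nonempty compact sets $K_n$, $n\ge0$. Let $N$ count the jumps of a path, let $z=\int_1^2u_r\,dr$, and put
$$l(U_s,V_s)=2(s-3)^+\Big(1-N(U_s)\operatorname{dist}\big((e,z),K_{N(V_s)}\big)\Big)^+.$$

This function is Borel and lies in $[0,2]$. Constant extension from $s$ to $s'$ changes it by at most $2(s'-s)$. Two pairs of paths not related by constant extension are at distance at least $1$. Hence $l$ is Lipschitz for $d_\infty$. For $d'_\infty$, the number $N$ is locally constant on two-valued paths and $(e,z)$ is continuous, so $l$ is continuous. Also $0\le J\le1$.

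Consider the event $\{e\in F\}$. Against a given $\alpha$, Player 2 plays $0$ on $[1,2)$, which determines $z$. Then $(e,z)\in K_n$ for some $\mathcal F_2$-measurable $n$. He makes $n$ jumps in $(2,3)$ and obtains $J=1$.

On $\{e\notin F\}$, the Jankov–von Neumann theorem gives an $\mathcal F_1$-measurable $z$ with $(e,z)\in D$, and Player 1 realizes it on $[1,2)$. Let $\tau_0=2$, and let $\tau_1<\tau_2<\cdots$ be the finitely many later jump times of $v$. At $\tau_j$, Player 1 cancels any pending jumps and schedules
$$\big\lceil 1/\operatorname{dist}\big((e,z),K_{N(V_{\tau_j})}\big)\big\rceil$$
equally spaced jumps in $(\tau_j,\tau_j+\epsilon2^{-j})$. This response is nonanticipative and càdlàg. The running cost vanishes outside the closures of these intervals, so $J\le4\epsilon$. ∎

The entries can be random variables. To compute the value we therefore use the model of set theory in which the reals are random variables [21; 6, Chapters 14 and 15]. Let $\mathbb B$ be the measure algebra of $[0,1]^{\omega_1}$, and let $\mathbf V^{\mathbb B}$ be the Boolean-valued universe. Each statement $\phi$ has a truth value $[\![\phi]\!]\in\mathbb B$. Borel sets and games are interpreted there through their codes. We use three standard facts.

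- **(B1)** Theorems of ZFC hold almost surely, and logical connectives act as set operations. Points of a Polish space are random variables, and $[\![\mathbf x\in D]\!]=\{\mathbf x\in D\}$ for Borel $D$. Ordinals are countably valued random ordinals, compared pointwise.
- **(B2)** If $x'$ ranges over a Polish space, there is a random variable $\mathbf x'$ with $[\![\exists x'\,\phi(\mathbf x,x')]\!]=[\![\phi(\mathbf x,\mathbf x')]\!]$.
- **(B3)** If the other parameters of $\phi$ are deterministic, then $[\![\phi(\mathbf x)]\!]=\{\mathbf x\in D\}$ for a Borel set $D$ depending only on $\phi$ and the law of $\mathbf x$.

Fact (B3) expresses the homogeneity of $\mathbb B$. By Maharam's theorem [5, §333], $\mathbb B$ is the product of $\sigma(\mathbf x)$ and an independent copy of $\mathbb B$. The truth value is invariant under all measure-preserving automorphisms of that copy, so it depends only on the first factor.

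Through (B3), $[\![\phi(\mathbf x)]\!]$ is also defined for random variables on Wiener space. The rules in (B1) remain valid, since every joint law can be realized on $[0,1]^{\omega_1}$. In particular, $[\![\phi(\mathbf x)]\!]$ and $[\![\phi(\mathbf x')]\!]$ coincide on $\{\mathbf x=\mathbf x'\}$. If $\mathbf x$ is $\mathcal F_s$-measurable and $s'>s$, the witness in (B2) can be taken $\mathcal F_{s'}$-measurable: use $B_{s'}-B_s$ to realize its conditional law given $\mathbf x$.

By (B3), a statement about a deterministic state has truth value $\emptyset$ or $\Omega$. For an open Borel game $G$, define
$$\mathrm{Win}^*(G):=\{a\in S_1\cup S_2:[\![a\in\mathrm{Win}(G)]\!]=\Omega\}.$$

We may assume that $S_1\cup S_2$ is a Borel subset of $(0,1)$. We also add to $S_1$ a new state whose successors are all of $S_2$. This changes no existing rank in either universe.

Call $e_1$ *legal* if $e_1\in S_1$, and call $e_k$, $k\ge2$, legal if $e_{k-1}\to e_k$. Let $F$ be the set of sequences that have an illegal entry, the first of which belongs to Player 1. Consider the game given by Lemma 5.1 for this $F$.

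**Lemma 5.2.** Let $h$ be a deterministic history at $t_k$, $k\ge1$. If $e_1,\dots,e_k$ are legal, then $\mathbb L(h)=1_{\mathrm{Win}^*}(e_k)$. Otherwise, $\mathbb L(h)$ is $1$ if the first illegal entry is Player 1's, and $0$ if it is Player 2's.

*Proof.* By Theorem 4.1 and Lemma 5.1,
$$\mathbb L(h)=\operatorname*{ess\,inf}_{\alpha\in\mathcal A[t_k,1]}\ \operatorname*{ess\,sup}_{v\in\mathcal V[t_k,1]}\mathbb P(e\in F\,|\,\mathcal F_{t_k}).$$
This proves the second assertion. For the first, let $\Lambda_j$ be the event that $e_1,\dots,e_j$ are legal.

*Part (i): $e_k\in\mathrm{Win}^*$.* Fix $\alpha$. We construct $v$ on successive intervals $[t_{j-1},t_j)$, with $v=0$ when $j$ is even. By nonanticipativity, $v$ on $[t_k,t_j)$ determines $e_1,\dots,e_j$. For odd $j$, (B2) gives an $\mathcal F_{s_j}$-measurable $e_j$ with
$$\Lambda_{j-1}\subset[\![\,e_{j-1}\to e_j\ \text{ and }\ \mathrm{rk}(e_j)=\mathrm{rk}(e_{j-1})\,]\!].$$
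Player 2 plays this entry on $\Lambda_{j-1}$, and plays $0$ elsewhere.

By (2.1) inside $\mathbf V^{\mathbb B}$, the rank of $e_j$ is represented on $\Lambda_j$ by a random ordinal, which strictly decreases at each even step. Hence $\bigcap_j\Lambda_j$ is null. It follows that $v$ vanishes near time $1$, so it is admissible. The first illegal entry is Player 1's. Thus $\mathbb L(h)=1$.

*Part (ii): $e_k\notin\mathrm{Win}^*$.* Now $[\![e_k\notin\mathrm{Win}]\!]=\Omega$. For even $j>k$, apply Lemma 2.1 to the $\mathcal F_{t_{j-1}}$-measurable variables $\mathbf x\in[0,1]$. Take for $\Gamma$ the $\mathcal F_{s_j}$-measurable variables in $[0,1]$, and let
$$E(\mathbf x,\gamma)=[\![\ \mathbf x\in S_1\setminus\mathrm{Win}\ \Rightarrow\ (\mathbf x\to\gamma\text{ and }\gamma\notin\mathrm{Win})\ ]\!].$$
By (2.2) and (B2), some $\gamma$ makes this event almost sure.

On $\Lambda_{j-1}$, Player 1 plays the entry selected for $\mathbf x=e_{j-1}$. Everywhere else he plays $0$. If two controls of Player 2 agree before $\theta$, then by induction the entries $e_1,\dots,e_{j-1}$ agree on $\{\theta\ge t_{j-1}\}$. So do the selected entries $e_j$. The rule is therefore nonanticipative.

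By induction and (2.2), $\Lambda_j\subset[\![e_j\notin\mathrm{Win}]\!]$, and Player 1 is never the first to make an illegal entry. Every càdlàg $v$ is constant just before time $1$, so Player 2 eventually makes an entry $0$ or $1$, which is illegal. Thus the response of Player 1 is càdlàg, and $e\notin F$. Hence $\mathbb L(h)=0$. ∎

*Proof of Theorem 5.1.* Assume (c). The first two parts apply to every open Borel game.

*Part (i): $\mathrm{Win}^*$ satisfies (2.2), and $\mathrm{Win}^*\cap S_1$ is universally measurable.* For $a\in S_1$, apply the DPP from a history at $t_1$ with $e_1=a$ to time $t_2$, and use Lemma 5.2. If every successor of $a$ is in $\mathrm{Win}^*$, the continuation value is identically $1$. Otherwise Player 1 makes it $0$ by a deterministic entry. This gives the first line of (2.2). The same argument between $t_2$ and $t_3$ gives the second.

Next, let $\mu$ be a Borel probability measure on $S_1$, and let Player 2 make a Borel entry $e_1$ with law $\mu$. The DPP from $0$ to $t_1$ requires $\{e_1\in\mathrm{Win}^*\}$ to be measurable. This event and its complement therefore contain Borel sets whose union has probability one. Their images under $e_1$ are analytic, lie in $\mathrm{Win}^*$ and in its complement respectively, and have total $\mu$-measure one. So $\mathrm{Win}^*\cap S_1$ is $\mu$-measurable.

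*Part (ii): $\mathrm{Win}^*=\mathrm{Win}$.* Since Win is the least solution of (2.2), $\mathrm{Win}\subset\mathrm{Win}^*$. Conversely, let $a\in S_1\cap\mathrm{Win}^*$. By (B3), its rank in $\mathbf V^{\mathbb B}$ is a deterministic ordinal $\mathrm{rk}^*(a)$. We prove that $a\in\mathrm{Win}$ by induction on this ordinal.

Let $a\to b$. Add to $G^<$ a state at which Player 2 chooses a successor $\bar a$ of $b$ and moves to $(\bar a,a)$. By (2.1) and Lemma 2.2 inside $\mathbf V^{\mathbb B}$, the new state belongs to $\mathrm{Win}^*$ of the enlarged game. By Part (i) for that game, there is a *deterministic* successor $\bar a$ of $b$ with $(\bar a,a)\in\mathrm{Win}^*(G^<)$.

Lemma 2.2 inside $\mathbf V^{\mathbb B}$ now gives $\bar a\in\mathrm{Win}^*(G)$ and $\mathrm{rk}^*(\bar a)<\mathrm{rk}^*(a)$. By induction $\bar a\in\mathrm{Win}$, so $b\in\mathrm{Win}$. Since $b$ was arbitrary, $a\in\mathrm{Win}$. Equality on $S_2$ follows from (2.2).

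*Part (iii): (MS).* We follow the argument of [15, Theorem 4.2]. Let $P=\iota^{-1}(\mathrm{Win}(G))$ be inductive, and interpret it in $\mathbf V^{\mathbb B}$ by the same definition. By Parts (i) and (ii), $P$ is universally measurable.

Let $D$ be Borel. The statement $D\subset P$ says that Player 2 wins when Player 1 opens by choosing $x\in D$ and play continues from $\iota(x)$. The statement $D\cap P\ne\emptyset$ says that Player 2 wins when he makes this opening choice himself. By Part (ii), each statement holds if and only if it holds in $\mathbf V^{\mathbb B}$. Apply this to Borel subsets of $P$ and of its complement that together carry the law of a random variable $\mathbf x$. We obtain
$$[\![\mathbf x\in P]\!]=\{\mathbf x\in P\}.\tag{5.1}$$
The same identity holds for coinductive sets, by taking complements.

Let $R\subset S\times S'$ be coinductive, and let $\mathbf x$ have law $\mu$. The projection of $R$ is coinductive, through the game in which Player 1 first chooses $x'\in S'$. By (5.1) and (B2), there is a random variable $\mathbf x'$ with
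$$\{\mathbf x\in\mathrm{proj}_SR\}=[\![\exists x'\,(\mathbf x,x')\in R]\!]=[\![(\mathbf x,\mathbf x')\in R]\!]=\{(\mathbf x,\mathbf x')\in R\}.$$
Choose a Borel set $R_0\subset R$ with the same measure as $R$ under the law of $(\mathbf x,\mathbf x')$. Then $\mathrm{proj}_SR\setminus\mathrm{proj}_SR_0$ is $\mu$-null. The Jankov–von Neumann theorem, applied to $R_0$, gives the required selection. ∎

We call the equivalent statements of Theorem 5.1 the *general DPP*.

**Corollary 5.1.**

1. In ZFC, there is a game satisfying Assumption 2 whose lower value at a fixed time is not Borel, and hence not Skorohod continuous.
2. If every real is constructible, there is a game satisfying Assumption 2, with a deterministic history and deterministic times, for which both sides of (3.3) are defined, the left side is $1$, and the right side is $0$.
3. ZFC with the general DPP is consistent if and only if ZFC with an inaccessible cardinal is consistent.
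4. The general DPP holds if there is a proper class of Woodin cardinals.
5. If ZFC + PD is consistent, it does not prove the general DPP.

*Proof.* (1) Let Player 2 win from $x$ by naming a witness that $x$ belongs to a fixed analytic non-Borel set. Analytic statements are absolute [6, Chapter 25], so $\mathrm{Win}^*=\mathrm{Win}$ for this game. Apply Lemma 5.2 at $t_1$.

(2) Constructibility is a $\Sigma^1_2$ property [6, Chapter 25]. That is, there is a Borel set $D$ for which ZFC proves that $x$ is constructible if and only if $\exists x'\,\forall x''\,(x,x',x'')\in D$. From a state $b\in S_2$, let Player 2 choose $x$, Player 1 choose $x'$, and Player 2 choose $x''$. Player 2 wins if $(x,x',x'')\notin D$.

In $\mathbf V^{\mathbb B}$ there is a nonconstructible real, so $b\in\mathrm{Win}^*$. Every deterministic real remains constructible there, so no successor of $b$ is in $\mathrm{Win}^*$. By Lemma 5.2, $\mathbb L=1$ at a legal history at $t_2$ with $e_2=b$, while $\mathbb L=0$ at all its continuations to $t_3$.

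(3) Solovay [23] proved two facts about the Lévy collapse of an inaccessible cardinal. Every set of reals definable from reals and ordinals is Lebesgue measurable, and every relation so definable with nonempty sections has a Borel selection almost everywhere. Coinductive sets are so definable. The isomorphism theorem for measures, with atoms treated separately, gives (MS) in that model.

Conversely, (MS) makes all $\boldsymbol\Sigma^1_3$ sets measurable. By Shelah's theorem [22], $\omega_1$ is then inaccessible in the constructible universe $\mathbf L$.

(4) Under this hypothesis, Woodin's theorem says that set forcing cannot change the theory of $\mathbf L(\mathbb R)$ [8, Section 3.1]. The axiom (MS) is a statement about $\mathbf L(\mathbb R)$, and it can be forced as in (3).

(5) We use a standard inner model construction (compare [14, Section 8G]). Assume PD. Let $\mathrm{Tr}$ be the truth predicate of second-order arithmetic with real parameters, coded as a set of reals, and let $\mathbf N=\mathbf L[\mathrm{Tr}]$. Every real definable in second-order arithmetic from a real of $\mathbf N$ lies in $\mathbf N$. By projective uniformization [14, Section 6C], every nonempty set of reals so definable has a member so definable. Hence the reals of $\mathbf N$ form an elementary substructure of the reals. Thus $\mathbf N$ satisfies ZFC + PD and computes $\mathrm{Tr}$ correctly.

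Work in $\mathbf N$. Transitive collapses of countable elementary submodels fix reals, so by condensation every real belongs to a countable level $\mathbf L_\gamma[\mathrm{Tr}]$. Let $R$ be the set of pairs $(x,x')$ such that some countable limit level contains $x$ but not $x'$. Both $\mathrm{Tr}$ and its complement are countable unions of projective sets. So the set of reals coding such levels is inductive, and so is $R$.

The sections of $R$ are countable in one direction and co-countable in the other. By Fubini's theorem, $R$ is not measurable. Hence (MS) fails in $\mathbf N$. ∎

**Remark 5.1.** Item 1 shows that the continuity asserted in [12, Remark 4.1] can fail even when the coefficients are Skorohod continuous. Item 2 shows that [12, Theorem 4.1] has no proof in ZFC in its stated generality, if ZFC is consistent. These examples do not concern models whose cost is uniformly continuous in the history for a separable metric, uniformly over the controls. For those, the usual partition argument remains available.

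Two problems are left open. First, we do not know whether Lebesgue measurability of all inductive sets already implies (MS). Second, our embedding uses jumps of the controls. It would be interesting to find the corresponding axiom for strategies that act with a fixed delay, where the number of rounds is bounded in advance.
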